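# A short proof of identifiability for mixtures of Gaussian copulas with distinct non-ordinal parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite mixtures of Gaussian copulas with Gaussian, Poisson and ordinal margins were stated by Marbac, Biernacki and Vandewalle to be identifiable as soon as one variable is continuous or integer. Read literally, this statement fails whenever an ordinal variable is present. We prove it among mixtures whose classes differ in at least one parameter involving only the non-ordinal variables. This condition is weaker than the one used tacitly in the original argument. Without ordinal variables, it only asks that the components be distinct. Correlation matrices are assumed nonsingular and ordinal margins non-degenerate. The proof consists of one lemma of one-variable calculus, applied twice, and uses no earlier identifiability theorem.

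**Keywords.** Gaussian copula, Identifiability, Mixed data, Mixture models, Orthant probabilities.

**MSC** 62H30, 62H05, 62E10.

## 1 Introduction

In model-based clustering, each class is described by the parameters of one mixture component. This description is useful only if the distribution of the data determines those parameters. For the *mixture model of Gaussian copulas* of [MBV14], the question is delicate, since the density of a component contains a Gaussian integral over the latent values of the discrete variables. Three lines of earlier work bear on it.

The *classical approach* ranks the components by the behavior of a transform at infinity [Tei63] and views identifiability as linear independence [YS68]. It covers Gaussian mixtures and univariate Poisson mixtures. However, it does not directly give the correlations involving a discrete variable.

The *common-margin approach* works with the copula densities themselves. Thus, Liu [Liu26, Theorem 2] proves the joint linear independence of Gaussian and several Archimedean copulas. In that setting, the margins are continuous and shared by all classes.

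The *pairwise approach* of [MBV14, Appendix A] is the closest work, and the only argument we know for the present model. It first quotes the classical results, then recovers the correlations through a different limit for each kind of pair: continuous–integer, integer–integer and continuous–binary. However, its ordering of the classes presupposes that their margins are distinct. Moreover, its ordinal part is written only for one continuous and two binary variables, and gives no separate argument for the correlation between the latter.

Our aim is to replace these cases by one principle: *a linear relation between components splits according to their non-ordinal parameters*. This gives Proposition A.1 of [MBV14] (no ordinal variable) in full. Proposition A.2 (ordinal variables allowed) is false as literally stated. We prove it, for any number of variables of each kind, under a weakened form of its tacit assumption.

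Section 2 sets out the model, the assumption and the counterexamples. Section 3 states and proves the theorem, and Section 4 concludes. The calculus lemma is proved in Appendix A.

## 2 Mixture model of Gaussian copulas

### 2.1 Component distributions

We observe $\boldsymbol X=(X^1,\dots,X^d)$. Each variable is of one of three kinds:

- *continuous*, with a Gaussian margin of positive variance;
- *integer*, with a Poisson margin of positive mean;
- *ordinal*, with a margin on a fixed finite set $\{1,\dots,m_j\}$ that is not a point mass.

We write $F(\cdot\,;\beta_j)$ for the cumulative distribution function of margin $j$, and $\Phi$ for that of $\mathcal N(0,1)$.

**Definition 2.1** (Components and mixtures). Let $\alpha=(\beta_1,\dots,\beta_d,\Gamma)$, where $\Gamma$ is a nonsingular correlation matrix. The component $P_\alpha$ is the law of $\boldsymbol X$ when $\boldsymbol Y\sim\mathcal N_d(0,\Gamma)$ and $X^j=F^{-1}(\Phi(Y^j);\beta_j)$. A mixture is a law $\sum_{k=1}^g\pi_kP_{\alpha_k}$ with $\pi_k>0$ and $\sum_k\pi_k=1$.

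For real $x$, put $t(x;\beta_j)=\Phi^{-1}(F(x;\beta_j))\in[-\infty,\infty]$. Then

$$X^j>x\iff Y^j>t(x;\beta_j).\tag{1}$$

Inequalities between vectors are read coordinatewise. Recall that a finite signed measure is determined by its values on the sets $\{\boldsymbol X>\boldsymbol x\}$.

### 2.2 Separation of the classes

**Definition 2.2** (Separated mixture). The *non-ordinal parameter* $\eta$ of a component consists of the margin parameters of the continuous and integer variables, together with the submatrix of $\Gamma$ indexed by these variables. A mixture is *separated* if $\eta_1,\dots,\eta_g$ are pairwise distinct.

**Remark 2.3** (Scope of the condition). Without ordinal variables, $\eta=\alpha$, so separation is the usual convention that no component is repeated. In general, a mixture is separated as soon as one continuous or integer variable has pairwise distinct margins across the classes. This stronger property is what the ordering of the classes in [MBV14] requires.

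**Example 2.4** (The condition cannot be dropped). Suppose that variable $j$ is ordinal. Take two classes with equal proportions, $\Gamma_1=\Gamma_2=I$, and the same margins for all other variables. Give variable $j$ the probability vectors

$$(1/m_j,\dots,1/m_j)\pm(\varepsilon,-\varepsilon,0,\dots,0),\qquad 0<\varepsilon<1/m_j.$$

The two components are distinct, yet their mixture does not depend on $\varepsilon$. This holds however many continuous or integer variables are present.

The failure also occurs with dependent variables. Take one standard Gaussian variable and one binary variable with probabilities $(1/2,1/2)$, and mix the correlations $\rho$ and $-\rho$ equally. Since $\Phi(z)+\Phi(-z)=1$, the mixture is the same for every $\rho\in(0,1)$.

## 3 Model identifiability

### 3.1 Main result

**Theorem 3.1** (Identifiability). *Consider the model of Section 2.1 with at least one continuous or integer variable. Suppose that*

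$$\sum_{k=1}^g\pi_kP_{\alpha_k}=\sum_{k=1}^{g'}\pi'_kP_{\alpha'_k},$$

*where the first mixture is separated, and where either the second is separated or $g'\le g$. Then $g=g'$ and, after relabeling, $\pi_k=\pi'_k$ and $\alpha_k=\alpha'_k$ for every $k$.*

The proof uses the following functions of one real variable.

**Definition 3.2** (Orthant functions and regularity). An *orthant function of dimension $p$* is a function

$$y\mapsto\Pr(\boldsymbol W>\boldsymbol a+y\boldsymbol b),$$

where $\boldsymbol a,\boldsymbol b\in\mathbb R^p$ and $\boldsymbol W$ is a nonsingular Gaussian vector. For $p=0$ it is the constant $1$. Let $\mathcal M$ be the real linear span of all orthant functions, and let $\mathcal Q$ be the set of polynomials $ay^2+by$ with $a,b\in\mathbb R$. A function $h$ is *regular* if it is nonzero for large $y$ and, for some $\kappa\in\mathbb R$,

$$\log|h(y)|=\kappa y^2+O(y)\qquad(y\to+\infty).$$

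Infinite entries of $\boldsymbol a$ also give elements of $\mathcal M$: an entry $-\infty$ removes a coordinate, and an entry $+\infty$ gives the zero function.

**Lemma 3.3** (Growth). *Let $Q_1,\dots,Q_L\in\mathcal Q$ be distinct, and let $f_1,\dots,f_L\in\mathcal M$ be not all identically zero. Then $\sum_l e^{Q_l}f_l$ is regular. In particular, it is not identically zero.*

The proof is in Appendix A.

### 3.2 Splitting of linear relations

Consider any finite relation

$$\sum_k\omega_kP_{\alpha_k}=0,\qquad\omega_k\in\mathbb R.\tag{2}$$

We say that it *splits* if $\sum_{k:\eta_k=\eta}\omega_kP_{\alpha_k}=0$ for every $\eta$. Two propositions show that it always does. The first one assumes that there is no integer variable. The second one reduces to this case by replacing each integer variable with its latent Gaussian variable.

**Proposition 3.4** (Continuous and ordinal variables). *If no variable is integer, every relation (2) splits.*

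*Proof.* If no variable is continuous, $\eta$ is empty and there is nothing to prove. Otherwise, the vector $\boldsymbol U$ of continuous variables has a Gaussian density $p_k$ in class $k$, with mean $\boldsymbol\mu_k$ and covariance $\Sigma_k$. Specifying $\eta_k$ amounts to specifying $(\boldsymbol\mu_k,\Sigma_k)$.

Fix a real value $x^j$ for each ordinal variable. Let $R_k(\boldsymbol u)$ be the probability in class $k$, given $\boldsymbol U=\boldsymbol u$, that all ordinal variables exceed these values ($R_k=1$ if there are none). Given $\boldsymbol U=\boldsymbol u$, their latent vector is Gaussian, with mean affine in $\boldsymbol u$ and a fixed nonsingular covariance. By (1), $R_k$ is therefore continuous, and $y\mapsto R_k(y\boldsymbol w)$ belongs to $\mathcal M$ for every $\boldsymbol w$.

Relation (2) gives $\sum_k\omega_kp_kR_k=0$ almost everywhere, hence everywhere. On the line $\boldsymbol u=y\boldsymbol w$, this reads

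$$\sum_k e^{Q_k(y)}\,\omega_kp_k(\boldsymbol 0)R_k(y\boldsymbol w)=0,\qquad Q_k(y)=y\,\boldsymbol w^{\top}\Sigma_k^{-1}\boldsymbol\mu_k-\tfrac12y^2\,\boldsymbol w^{\top}\Sigma_k^{-1}\boldsymbol w.$$

If $\eta_k\ne\eta_l$, the equality $Q_k=Q_l$ forces $\boldsymbol w$ to be a zero of a nonzero polynomial. So, for a dense set of $\boldsymbol w$, we have $Q_k=Q_l$ exactly when $\eta_k=\eta_l$. For such $\boldsymbol w$, Lemma 3.3 shows that the terms sharing a given $\eta$ sum to zero. At $y=1$, this gives

$$\sum_{k:\eta_k=\eta}\omega_kp_k(\boldsymbol w)R_k(\boldsymbol w)=0.$$

By continuity, this holds for all $\boldsymbol w$. Integration shows that $\sum_{k:\eta_k=\eta}\omega_kP_{\alpha_k}$ vanishes on every set $\{\boldsymbol X>\boldsymbol x\}$. □

**Proposition 3.5** (Variables of all kinds). *Every relation (2) splits.*

*Proof.* We use induction on the number of integer variables, starting from Proposition 3.4. Let variable $j$ be integer, with mean $\lambda_k$ in class $k$. Let $\widetilde P_k$ be the law of $\boldsymbol X$ in class $k$ after $X^j$ is replaced by $Y^j$. It is a component of the model in which variable $j$ is continuous, with margin $\mathcal N(0,1)$. We claim that

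$$\sum_{k:\lambda_k=\lambda}\omega_k\widetilde P_k=0\qquad\text{for every }\lambda.\tag{3}$$

Fix real values $x^i$ for $i\ne j$, and set

$$G_\lambda(y)=\sum_{k:\lambda_k=\lambda}\omega_k\,\widetilde P_k\big(Y^j>y,\ X^i>x^i\text{ for all }i\neq j\big).$$

To prove (3), it suffices to show that every $G_\lambda$ is identically zero. By (1) and (2), we have $G_\lambda\in\mathcal M$ and

$$\sum_\lambda G_\lambda\big(t(n;\lambda)\big)=0\qquad\text{for all }n\in\mathbb N.\tag{4}$$

If $G_\lambda\not\equiv0$, Lemma 3.3 gives $\log|G_\lambda(y)|=-A_\lambda y^2/2+O(y)$ for some $A_\lambda$. We have $A_\lambda\ge1$, because $G_\lambda(y)=O(1-\Phi(y))$.

As $n\to\infty$, the threshold $t=t(n;\lambda)$ satisfies $1-\Phi(t)\sim e^{-\lambda}\lambda^{n+1}/(n+1)!$. Since $\log(1-\Phi(t))=-t^2/2+O(t)$, it follows that $t=O(\sqrt{n\log n})$ and $t^2/2=\log n!-n\log\lambda+o(n)$. Hence

$$\log\big|G_\lambda(t(n;\lambda))\big|=-A_\lambda\log n!+A_\lambda\,n\log\lambda+o(n).$$

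Suppose that some $G_\lambda$ is not identically zero. Among these, take the ones with the smallest $A_\lambda$, and then the one with the largest $\lambda$. Since $(\log n!)/n\to\infty$, all other terms of (4) are negligible relative to this one. This contradiction proves (3).

By the induction hypothesis, each relation (3) splits. Within it, two laws $\widetilde P_k$ have the same non-ordinal parameter exactly when their $\eta_k$ agree. Finally, the single map $y^j\mapsto F^{-1}(\Phi(y^j);\lambda)$ sends all these $\widetilde P_k$ to the corresponding $P_{\alpha_k}$. Thus, (2) splits. □

### 3.3 Recovery of the parameters

*Proof of Theorem 3.1.* Proposition 3.5, applied to the difference of the two mixtures, gives

$$\sum_{k:\eta_k=\eta}\pi_kP_{\alpha_k}=\sum_{k:\eta'_k=\eta}\pi'_kP_{\alpha'_k}\qquad\text{for every }\eta.\tag{5}$$

Comparing total masses shows that the same $g$ values of $\eta$ occur in both mixtures. So the second mixture is also separated when $g'\le g$. Each nonempty sum in (5) therefore has one term. After relabeling, we get $g=g'$, $\pi_k=\pi'_k$ and $P_{\alpha_k}=P_{\alpha'_k}$.

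It remains to see that $P_\alpha$ determines $\alpha$. Its margins give the $\beta_j$. For $i\ne j$, choose $x^i,x^j$ with finite thresholds $t_i,t_j$, which is possible because no margin is a point mass. By (1), $P_\alpha$ determines $\Pr(Y^i>t_i,Y^j>t_j)$.

The standard bivariate normal density $\phi_\rho$ satisfies $\partial_\rho\phi_\rho=\partial_1\partial_2\phi_\rho$ [Pla54]. So the derivative of this probability with respect to $\rho=\Gamma_{ij}$ is $\phi_\rho(t_i,t_j)>0$, and $\Gamma_{ij}$ is determined. □

## 4 Conclusion and future extensions

Under the assumptions of Section 2.1, separated mixtures of Gaussian copulas are identifiable. Suppose that one variable is continuous or integer. Then, for fixed $g$, the non-separated parameters form a Lebesgue null set, so Theorem 3.1 also gives generic identifiability. These conclusions apply to the homoscedastic submodel as well.

Without separation, (5) still identifies the distinct values of $\eta$, their total proportions and the corresponding sub-mixtures. Any further ambiguity thus lies among classes with the same $\eta$. Example 2.4 shows that it can occur. We have not classified all the cases in which it does.

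## References

[DDHS11] M. Deneufchâtel, G.H.E. Duchamp, V. Hoang Ngoc Minh, and A.I. Solomon. Independence of hyperlogarithms over function fields via algebraic combinatorics. *arXiv:1101.4497*, 2011.

[Har10] G.H. Hardy. *Orders of Infinity*. Cambridge University Press, 1910.

[Liu26] Y. Liu. Bayesian heterogeneous copula mixtures with nonparametric margins: consistency, identifiability and tail asymmetry in physical fitness data. *arXiv:2610.08317*, 2026.

[MBV14] M. Marbac, C. Biernacki, and V. Vandewalle. Model-based clustering of Gaussian copulas for mixed data. *arXiv:1405.1299*, version of May 6, 2014.

[Pla54] R.L. Plackett. A reduction formula for normal multivariate integrals. *Biometrika*, 41:351–360, 1954.

[Ros72] M. Rosenlicht. Integration in finite terms. *The American Mathematical Monthly*, 79:963–972, 1972.

[Tei63] H. Teicher. Identifiability of finite mixtures. *The Annals of Mathematical Statistics*, 34:1265–1269, 1963.

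[YS68] S.J. Yakowitz and J.D. Spragins. On the identifiability of finite mixtures. *The Annals of Mathematical Statistics*, 39:209–214, 1968.

## A Proof of the growth lemma

We divide by one term, differentiate, and use induction. This device is familiar from Descartes' rule of signs for exponential sums, and it is used for iterated integrals in [DDHS11, Theorem 1]. Step 2 is an estimate in the manner of [Har10]. The rational differential equation in Step 3 is the one from Liouville's proof that $e^{-y^2}$ has no elementary primitive (see [Ros72]). No result from these works is assumed.

*Proof of Lemma 3.3.*

**Step 1: a triangular basis.** Let $\mathcal G$ be the real span of the $e^Q$ with $Q\in\mathcal Q$ of degree two. If $\varphi_j$ is the density of $W^j$, the derivative of an orthant function is

$$-\sum_{j:b_j\ne0}b_j\,\varphi_j(a_j+yb_j)\,\Pr\big(W^i>a_i+yb_i\text{ for all }i\ne j\ \big|\ W^j=a_j+yb_j\big).$$

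Each term is an element of $\mathcal G$ times an orthant function of smaller dimension.

Collect the orthant functions occurring in the $f_l$, those occurring in their derivatives, and so on. List this finite family by increasing dimension, starting with $1$, and delete every function that is a linear combination of earlier ones. We obtain linearly independent functions $q_0=1,q_1,q_2,\dots$, whose span contains the $f_l$, such that

$$q_i'=\sum_{j<i}\gamma_{ij}q_j,\qquad\gamma_{ij}\in\mathcal G.\tag{6}$$

**Step 2: if $h'$ is continuous and regular, then $h$ is regular.** Write $|h'(y)|=e^{\kappa y^2+O(y)}$. The sign of $h'$ is eventually constant, so $h$ has a limit at $+\infty$. If this limit is finite and nonzero, $h$ is regular. Two cases remain:

- the limit is zero, so that $\kappa\le0$ and $|h(y)|=\int_y^\infty|h'|$;
- the limit is infinite, so that $\kappa\ge0$ and $|h(y)|\sim\int_{y_0}^y|h'|$ for a fixed large $y_0$.

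In both cases, $|h(y)|=e^{\kappa y^2+O(y)}$. The lower bound comes from integrating over the unit interval adjacent to $y$. The upper bound comes from integrating $e^{\kappa v^2+Cv}$ over $v$, except in the first case with $\kappa=0$, where it holds because $h$ is bounded.

**Step 3: induction.** Consider the finite formal sums

$$h=\sum_{i=0}^m s_iq_i,\qquad s_i=\sum_{Q\in\mathcal Q}r_{iQ}\,e^Q,$$

where the $r_{iQ}$ are real rational functions. Call such a sum *nontrivial* if some $r_{iQ}$ is nonzero. The sum in the lemma is nontrivial once the $f_l$ are expanded in the $q_i$. We show that every nontrivial sum defines a regular function.

Let $m$ be the largest index carrying a nonzero coefficient, and let $\nu$ be the number of nonzero $r_{mQ}$. We use induction on $(m,\nu)$, ordered lexicographically. Division by a nonzero $re^Q$ affects neither $(m,\nu)$ nor regularity, so we may assume that one term of $s_m$ is the constant $1$.

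By (6), $h'$ is given by the formal sum in which the coefficient of $q_j$ is

$$s_j'+\sum_{i>j}\gamma_{ij}s_i,\qquad\text{where }(re^Q)'=(r'+Q'r)e^Q.\tag{7}$$

The coefficient of $q_m$ is $s_m'$, which has fewer than $\nu$ terms. So, if this formal sum is nontrivial, $h'$ is regular by induction and $h$ is regular by Step 2.

Otherwise, all the coefficients (7) vanish formally. We show by descending induction on $j$ that each $s_j$ is a real constant. If this holds for all $i>j$, then (7) shows that each $r=r_{jQ}$ satisfies

$$r'+Q'r=c_Q,\qquad c_Q\in\mathbb R,\qquad c_Q=0\text{ unless }\deg Q=2.$$

A complex pole of $r$ would give a pole of higher order on the left, so $r$ is a polynomial. If $Q\ne0$ and $r\ne0$, the left side is nonzero and has degree $\deg r+\deg Q-1$. This is impossible both for $\deg Q=1$ and for $\deg Q=2$. Hence $r=0$ when $Q\ne0$, while $r'=0$ when $Q=0$. Thus $s_j$ is constant.

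Now $h$ is a real linear combination of the $q_i$, with $s_m=1$ and $h'=0$ on $\mathbb R$. Since the $q_i$ are linearly independent, $h$ is a nonzero constant, and is therefore regular. □
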